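# Short recurrences with indefinite preconditioners are quasi-optimal away from breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a real symmetric system $\mathcal Ax=b$ is preconditioned by a symmetric indefinite matrix, such as a constraint preconditioner. The conjugate gradient (CG) and simplified quasi-minimal residual (SQMR) methods then keep their short recurrences but lose their optimality. We show that, in exact arithmetic, the loss is controlled by the distance to breakdown.

Let $\rho$ be the smallest relative size of a complex symmetric perturbation of the inverse preconditioner, together with a complex perturbation of the initial guess, that makes the recurrence break down or stop early within $k$ steps. We prove that the $k$th CG residual is at most $10^6\kappa(\mathcal A)^2(k/\rho)^4$ times the GMRES residual for the same data. The factor does not involve the dimension, and nothing is assumed about inertia, eigenvalues or eigenvectors. For QMR on a nonsymmetric system we obtain a similar bound that contains no condition number.

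After a small random diagonal perturbation of the inverse preconditioner and a small random perturbation of the initial guess, CG and SQMR are with high probability within a polynomial factor of GMRES run on the same perturbed data.

**Keywords** Preconditioning · Indefinite linear systems · Krylov subspace methods · Breakdown

## 1 Introduction

Constrained optimization and incompressible flow both lead to linear systems $\mathcal Ax=b$ whose matrix and preconditioner have the forms

$$
\mathcal A=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}G&B^T\\ B&0\end{bmatrix}, \tag{1.1}
$$

where $A,G\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ are symmetric [3]. The constraint preconditioner $\mathcal P$ was analyzed for $C=0$ by Keller, Gould and Wathen [16], and for $C\ne0$ by Dollar, Gould, Schilders and Wathen [8].

Both matrices are indefinite, so the choice of iterative method is difficult. GMRES is optimal, but stores a new vector at every step. CG and SQMR [11] store only a few vectors, but minimize no fixed norm of the error. The convergence theory in [8] presupposes an optimal method and therefore does not cover them. In one experiment there, SQMR takes about 900 iterations where GMRES takes 500.

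Additional structure can make the iteration equivalent to CG for a definite problem [12, 17, 19]. In general, short recurrences of conjugate gradient type cannot be exactly optimal [9]. The closest general results known to us are those of Nachtigal [18] and of Bank and Chan [1]. The first bounds the loss by the condition number of the Lanczos basis, and the second by an inf-sup constant of the Krylov subspaces. Neither quantity is estimated in terms of the data. Joubert [14] showed that exact breakdown is nongeneric, but this gives no rate of convergence.

We prove that the loss is at most polynomial in the step number $k$, the condition number $\kappa(\mathcal A)$ and the reciprocal of the distance $\rho_k$ from the data to an exact breakdown. This distance is measured over complex perturbations, and early termination counts as a breakdown (Definition 2.1). In exact arithmetic, the CG residual $r_k$ and the GMRES residual $r_k^G$ satisfy

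$$
\|r_k\|\le 10^6\,\kappa(\mathcal A)^2\,(k/\rho_k)^4\,\|r_k^G\|. \tag{1.2}
$$

This holds for every nonsingular real symmetric pair $\mathcal A,\mathcal P$ and every right-hand side (Theorem 3.1). The matrix $\mathcal P^{-1}\mathcal A$ may be defective, as it often is for (1.1). Bounds in terms of the distance to an ill-posed problem are familiar elsewhere in numerical analysis [7], and (1.2) is a bound of this kind for the Lanczos process.

The proof has two parts. In Sect. 2 we show that the absence of a nearby breakdown bounds the Lanczos polynomials at the eigenvalues of every nearby preconditioned matrix. In Sect. 2.1 we turn such eigenvalue bounds into norm bounds. For a fixed polynomial this is a standard use of pseudospectra, related to the Kreiss matrix theorem [21, 22]. Here the polynomial changes with the matrix, and Theorem 2.4 supplies the estimate that is needed. Sect. 3 contains the convergence results. In Sect. 3.1 we show that a small random perturbation makes the distance to breakdown at least inverse polynomial, with high probability.

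### 1.1 Applications requiring an indefinite bilinear form

*Example 1.1 (Interior point methods)* In a sequence of interior point systems, $C$ changes while $B$ may stay fixed. One factorization of $\mathcal P$ can then be reused. In [8], projected CG is justified under conditions that make the spectrum of $\mathcal P^{-1}\mathcal A$ real and positive. Our results apply to any symmetric $G$ for which $\mathcal P$ is nonsingular.

*Example 1.2 (Nonsymmetric systems)* QMR [10] pairs Krylov subspaces of a matrix $F$ and of $F^T$. This pairing can degenerate just as an indefinite form can. Theorem 3.3 gives the corresponding version of (1.2).

## 2 Preconditioning $\mathcal A$ by an indefinite $\mathcal P$

Norms are Euclidean or spectral, $\kappa(\mathcal A)=\|\mathcal A\|\|\mathcal A^{-1}\|$, and transposes are never conjugated. Our assumptions are as follows.

**A1** $\mathcal A,\mathcal P\in\mathbb R^{N\times N}$ are symmetric and nonsingular. We write $M=\mathcal P^{-1}$ and $T=M\mathcal A$.

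**A2** The vectors $b$ and $x_0$ are real, and the initial error $d=\mathcal A^{-1}b-x_0$ is nonzero.

**A3** All arithmetic is exact.

Starting from $r_0=b-\mathcal Ax_0$ and $s_0=Mr_0$, CG computes

$$
x_{j+1}=x_j+\frac{r_j^TMr_j}{s_j^T\mathcal As_j}\,s_j,\qquad
r_{j+1}=b-\mathcal Ax_{j+1},\qquad
s_{j+1}=Mr_{j+1}+\frac{r_{j+1}^TMr_{j+1}}{r_j^TMr_j}\,s_j. \tag{2.1}
$$

We say that $(M,x_0)$ *breaks down within $k$ steps* if $r_j^TMr_j=0$ or $s_j^T\mathcal As_j=0$ for some $j<k$. This includes early termination. The recurrence also makes sense for complex symmetric $M$ and complex $x_0$.

**Definition 2.1** A *$\rho$-perturbation* is a pair $(M',x_0')$, with $M'$ complex symmetric and $x_0'$ complex, such that

$$
\|M'-M\|<\rho\|M\|,\qquad \|x_0'-x_0\|<\rho\|d\|.
$$

The *distance to breakdown* $\rho_k$ is the largest $\rho\ge0$ for which no $\rho$-perturbation breaks down within $k$ steps. We define $\rho_k^{\rm diag}$ in the same way, allowing only diagonal $M'-M$.

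The system $\mathcal Ax=b$ itself is not perturbed. We have $\rho_k\le\rho_k^{\rm diag}\le1$, because starting from the solution gives $r_0=0$. Both distances are positive unless $(M,x_0)$ itself breaks down within $k$ steps.

We recall the classical connection with formal orthogonal polynomials [13], which is algebraic and holds for complex data. For every polynomial $f$, the matrix $\mathcal Af(T)$ is symmetric. Put

$$
\mu_i=d^T\mathcal AT^id,\qquad
\widehat H_j=[\mu_{i+l+1}]_{i,l=0}^{j-1},\qquad
H_j=[\mu_{i+l+2}]_{i,l=0}^{j-1}.
$$

There is no breakdown within $k$ steps if and only if $\widehat H_j$ and $H_j$ are nonsingular for $1\le j\le k$. In that case the following facts hold.

- The directions $s_0,\dots,s_{k-1}$ are $\mathcal A$-orthogonal, span the Krylov subspace $\mathcal K_k(T,s_0)$, and are orthogonal to $r_k$.
- For $j\le k$ we have $r_j=\mathcal Ap_j(T)d$, where $p_j$ is the $j$th orthogonal polynomial for the moments $\mu_1,\mu_2,\dots$, normalized by $p_j(0)=1$.
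- For $j<k$, the vector $s_j$ is a nonzero multiple of $T\pi_j(T)d$, where $\pi_j$ is the $j$th monic orthogonal polynomial for the moments $\mu_2,\mu_3,\dots$.

With $\det H_0=1$ and $\mathbf z=(1,z,\dots,z^{j-1})^T$, we also have

$$
h_j:=d^T\mathcal AT^2\pi_j(T)^2d=\frac{\det H_{j+1}}{\det H_j},\qquad
K_j(z):=\mathbf z^TH_j^{-1}\mathbf z=\sum_{i<j}\frac{\pi_i(z)^2}{h_i}. \tag{2.2}
$$

Our first result uses the standard device of adding a point mass to a moment functional.

**Theorem 2.2** *Assume A1–A3, and let $M'$ be complex symmetric with $\|M'-M\|<\rho\|M\|$. Suppose either that $\rho\le\rho_k$, or that $\rho\le\rho_k^{\rm diag}$ and $M'-M$ is diagonal. Let $\pi_j$ and $h_j$ belong to the data $(M',x_0)$. Then every eigenvalue $\lambda$ of $M'\mathcal A$ satisfies*

$$
\frac{|\lambda\pi_j(\lambda)|^2}{|h_j|}\le\frac{16\|\mathcal A^{-1}\|}{\rho^2\|d\|^2},\qquad 0\le j<k .
$$

*Proof* For a function $\psi$ holomorphic in $|w|<\sigma$,

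$$
|(w+a)\psi(w)|\le\beta\ \text{ for all } |w|<\sigma
\quad\Longrightarrow\quad |\psi(0)|\le 2\beta/\sigma. \tag{2.3}
$$

Indeed, if $|a|\ge\sigma/2$ we set $w=0$. Otherwise we apply the maximum principle on circles whose radii tend to $\sigma$.

Let $\xi$ be a unit eigenvector for $\lambda$. Put $y=\overline{\mathcal A\xi}/\|\mathcal A\xi\|$ and $\sigma=\rho\|d\|/2$. With the matrix $M'$, no initial error $d+wy+s\xi$ with $|w|,|s|<\sigma$ leads to a breakdown within $k$ steps.

Fix $1\le j\le k$, and let $\psi(w)$ be the value of $\lambda^2K_j(\lambda)$ for the initial error $d+wy$. This function is holomorphic in $|w|<\sigma$. Adding $s\xi$ to the initial error adds

$$
\lambda^i\bigl(2s\,\xi^T\mathcal A(d+wy)+s^2\xi^T\mathcal A\xi\bigr)
$$

to $\mu_i$. This is a rank-one change in $H_j$, and it multiplies $\det H_j$ by

$$
1+\psi(w)\bigl(2s\,\xi^T\mathcal A(d+wy)+s^2\xi^T\mathcal A\xi\bigr).
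$$

This polynomial in $s$ has degree at most two, constant term one, and no zero in $|s|<\sigma$. Its linear coefficient therefore has modulus at most $2/\sigma$. Since $\xi^T\mathcal Ay=\|\mathcal A\xi\|$, we obtain

$$
\bigl|\,\xi^T\mathcal Ad+w\|\mathcal A\xi\|\,\bigr|\,|\psi(w)|\le1/\sigma .
$$

Now (2.3) gives

$$
|\lambda^2K_j(\lambda)|=|\psi(0)|\le\frac{2}{\sigma^2\|\mathcal A\xi\|}\le\frac{8\|\mathcal A^{-1}\|}{\rho^2\|d\|^2}.
$$

The result follows from $\pi_j^2/h_j=K_{j+1}-K_j$ and $K_0=0$. □

### 2.1 Analysis of polynomials that vary with the matrix

We now pass from values at eigenvalues to norms. The following lemma is what keeps the dimension out of the estimate. We write $dS$ for area measure.

**Lemma 2.3** *Let $D\ge1$, and let $Q$ be a rational function of degree at most $D$ with no pole in $|t|<1$. Let $\tau\in\mathbb C$ satisfy either $|\tau|\ge1$ or $|Q(\tau)|\le1$. Then*

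$$
\int_\Omega\frac{dS(t)}{|t-\tau|^2}\le80D,\qquad\text{where }\ \Omega=\{t:\ |t|<\tfrac12,\ 2\le|Q(t)|\le4\}.
$$

*Proof* The part of $\Omega$ on which $|t-\tau|\ge\frac14$ contributes at most $4\pi$. Suppose that the remaining part is nonempty. Then $|\tau|<\frac34$, and so $|Q(\tau)|\le1$. The function $q(s)=Q(\tau+s)-Q(\tau)$ vanishes at $0$, has no pole in $|s|\le\frac14$, and satisfies $1\le|q|\le5$ on $\Omega-\tau$. Write

$$
q(s)=c\,s^p\prod_i(s-a_i)\Big/\prod_i(s-b_i),
$$

where $c\neq0$, $p\ge1$, $a_i\ne0$ and $|b_i|>\frac14$. There are at most $2D$ points $a_i$ and $b_i$ in all.

Let $e(w)=\log|1-w|-\log\max\{1,|w|\}$, so that

$$
\log|s-a|=\log\max\{|s|,|a|\}+e(s/a).
$$

It follows that $\log|q(s)|=\Phi(\log|s|)+\epsilon(s)$, where

$$
\Phi(u)=\log|c|+pu+\sum_i\max\{u,\log|a_i|\}-\sum_i\max\{u,\log|b_i|\}
$$

and $\epsilon(s)=\sum_ie(s/a_i)-\sum_ie(s/b_i)$. For $u<\log\frac14$ the last sum in $\Phi$ is constant, so $\Phi$ has slope at least one there.

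The measure $dS(s)/|s|^2$ is invariant under complex scaling and under inversion. Moreover, $e(1/w)=e(w)$, and $|e(w)|\le-\log(1-|w|)$ for $|w|<1$. Hence

$$
\int_{\mathbb C}|e(w)|\frac{dS(w)}{|w|^2}\le4\pi\int_0^1\frac{-\log(1-r)}{r}\,dr=\frac{2\pi^3}{3}<21 .
$$

The set on which $|\epsilon|>1$ therefore has measure at most $42D$.

At every other point of $\Omega-\tau$ with $|s|<\frac14$, we have $-1\le\Phi(\log|s|)\le1+\log5$. This confines $\log|s|$ to an interval of length $2+\log5$. The integral is thus at most $4\pi+42D+2\pi(2+\log5)\le80D$. □

**Theorem 2.4** *Let $T_t=T_0+tuv^T$, with $T_0\in\mathbb C^{N\times N}$ and $u,v\in\mathbb C^N$. Let $R>0$ satisfy $R\ge\|T_0\|+\|u\|\|v\|$, and let $k,D\ge1$. For $|t|<1$, let $\varphi_t$ be a polynomial of degree at most $k$. Suppose that*

1. *the coefficients of $\varphi_t$ are holomorphic in $t$;*
2. *for each $z$, the function $t\mapsto\varphi_t(z)^2$ is rational of degree at most $D$;*
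3. *$|\varphi_t(\lambda)|\le1$ for every $|t|<1$ and every eigenvalue $\lambda$ of $T_t$.*

*Then $|v^T\varphi_0(T_0)u|\le80R\sqrt{kD}$.*

*Proof* The function $g(t)=v^T\varphi_t(T_t)u$ is holomorphic, so

$$
|g(0)|\le\frac4\pi\int_{|t|<1/2}|g(t)|\,dS(t). \tag{2.4}
$$

Put $f_t(z)=v^T(zI-T_t)^{-1}u$. Then $g(t)$ is the sum of the residues of $\varphi_tf_t$.

Define $\chi_t(z)=\chi^{(1)}(|\varphi_t(z)|)\,\chi^{(2)}(|z|)$. Here $\chi^{(1)}$ falls linearly from $1$ to $0$ on $[\sqrt2,2]$, $\chi^{(2)}$ does the same on $[2R,3R]$, and both are continuous and constant on either side of these intervals. The function $\chi_t$ is Lipschitz and compactly supported. By hypothesis 3, it equals one near the spectrum of $T_t$. The Cauchy–Green formula gives

$$
g(t)=-\frac1\pi\int\varphi_t\,f_t\,\frac{\partial\chi_t}{\partial\bar z}\,dS(z).
$$

We have $|\partial\chi_t/\partial\bar z|=\frac12|\nabla\chi_t|$, and $|\varphi_t|\le2$ on the support of $\chi_t$. On the annulus $2R\le|z|\le3R$, whose area is $5\pi R^2$, we have $|f_t|\le1$. Therefore

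$$
|g(t)|\le5R+\frac1{\pi(2-\sqrt2)}\int_{\Omega_t}|\varphi_t'(z)|\,|f_t(z)|\,dS(z), \tag{2.5}
$$

where $\Omega_t=\{z:\ |z|\le3R,\ \sqrt2\le|\varphi_t(z)|\le2\}$.

We estimate the two factors of the integrand on the set $W=\{(t,z):|t|<\frac12,\ z\in\Omega_t\}$, using a different order of integration for each.

First fix $t$. A nonconstant $\varphi_t$ takes each value at most $k$ times, so the area formula gives $\int_{\Omega_t}|\varphi_t'|^2\,dS\le2\pi k$. Thus

$$
\iint_W|\varphi_t'(z)|^2\le\pi^2k/2. \tag{2.6}
$$

Next fix $z$ outside the spectrum of $T_0$. Then

$$
\det(zI-T_t)=\det(zI-T_0)\,(1-tf_0(z)),\qquad f_t(z)=\frac{f_0(z)}{1-tf_0(z)}.
$$

If $f_0(z)=0$, this value of $z$ contributes nothing. Otherwise put $\tau=1/f_0(z)$. Then $f_t(z)=1/(\tau-t)$, and $z$ is an eigenvalue of $T_\tau$. By hypothesis 3, either $|\tau|\ge1$ or $|\varphi_\tau(z)|\le1$. Lemma 2.3 therefore applies to $Q(t)=\varphi_t(z)^2$. Integrating its conclusion over $|z|\le3R$ gives

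$$
\iint_W|f_t(z)|^2\le720\pi R^2D. \tag{2.7}
$$

Combining (2.4)–(2.7) by the Cauchy–Schwarz inequality, we find

$$
|g(0)|\le5R+\frac{4\sqrt{360\pi^3}}{\pi^2(2-\sqrt2)}\,R\sqrt{kD}\le80R\sqrt{kD}.\qquad\square
$$

For symmetric pairs, diagonal perturbations suffice, at the cost of a power of $N$. Area estimates for eigenvalue condition numbers appear in [2], and the motion of eigenvalues along rank-one pencils is used in [6].

**Theorem 2.5** *Assume A1, let $\eta>0$, and put $T_t=(M+\eta\,\mathrm{diag}(t))\mathcal A$ for $t\in\mathbb C^N$.*

1. *Outside the zero set of a nonzero polynomial in $t$, the matrix $T_t$ has $N$ distinct nonzero eigenvalues.*
2. *Let $\varphi_t$ be polynomials of bounded degree whose coefficients are holomorphic in the unit polydisc. Suppose that, throughout the polydisc, $|\varphi_t(\lambda)|\le1$ for every eigenvalue $\lambda$ of $T_t$. Then*
$$
\|\mathcal A\varphi_0(T)\|\le N^{3/2}(\|M\|+\eta)\|\mathcal A\|/\eta .
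$$

*Proof* Consider $P(z,t)=\det(z\mathcal A^{-1}-M-\eta\,\mathrm{diag}(t))$. It has degree one in each $t_i$, and the coefficient of $t_1\cdots t_N$ is a nonzero constant. In particular, $P(0,t)\not\equiv0$.

If its discriminant in $z$ vanished identically, Gauss's lemma would give a repeated factor of positive degree in $z$. A repeated factor cannot involve any $t_i$. It would therefore divide the coefficient of $t_1\cdots t_N$, which is impossible. This proves part 1.

When the eigenvalues $\lambda_l$ are distinct, the eigenvectors $\xi_l$ are $\mathcal A$-orthogonal, and hence $\xi_l^T\mathcal A\xi_l\ne0$. The spectral decomposition and first-order perturbation theory give

$$
\mathcal A\varphi_t(T_t)=\sum_l\varphi_t(\lambda_l)\frac{(\mathcal A\xi_l)(\mathcal A\xi_l)^T}{\xi_l^T\mathcal A\xi_l},\qquad
\frac{\partial\lambda_l}{\partial t_i}=\eta\,\frac{(\mathcal A\xi_l)_i^2}{\xi_l^T\mathcal A\xi_l}.
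$$

Consequently, almost everywhere in the polydisc,

$$
\|\mathcal A\varphi_t(T_t)\|\le\frac1\eta\sum_{i,l}\Bigl|\frac{\partial\lambda_l}{\partial t_i}\Bigr|. \tag{2.8}
$$

All eigenvalues have modulus at most $R=(\|M\|+\eta)\|\mathcal A\|$. Fix every variable except $t_i$. Since $P$ is affine in $t_i$, all but finitely many $z$ are eigenvalues for at most one value of $t_i$. By the area formula,

$$
\int_{|t_i|<1}\sum_l\Bigl|\frac{\partial\lambda_l}{\partial t_i}\Bigr|^2dS(t_i)\le\pi R^2 .
$$

By the Cauchy–Schwarz inequality, the mean of the right-hand side of (2.8) over the polydisc is at most $N^{3/2}R/\eta$. Part 2 follows from the mean value property of the holomorphic function $\mathcal A\varphi_t(T_t)$. □

## 3 Convergence

Let $r_k^G$ be the smallest residual attainable from $x_0+\mathcal K_k(T,s_0)$. This is the residual of unrestarted GMRES with right preconditioning. The residual of right-preconditioned SQMR is a weighted mean of the CG residuals [11, 23]:

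$$
r_k^Q=\sum_{j=0}^k\|r_j\|^{-2}r_j\Big/\sum_{j=0}^k\|r_j\|^{-2}, \tag{3.1}
$$

with $r_k^Q=0$ if $r_k=0$. The Cauchy–Schwarz inequality gives $\|r_k^Q\|\le\sqrt{k+1}\,\|r_k\|$.

**Theorem 3.1** *Assume A1–A3, let $k\ge1$, and suppose that $(M,x_0)$ does not break down within $k$ steps. Then*

$$
\|r_k\|\le10^6\,\kappa(\mathcal A)^2\Bigl(\frac{k}{\rho_k}\Bigr)^4\|r_k^G\| \tag{3.2}
$$

*and*

$$
\|r_k\|\le65\,\kappa(\mathcal A)^2\,\frac{kN^3}{(\rho_k^{\rm diag})^4}\,\|r_k^G\|. \tag{3.3}
$$

*Both bounds hold for $r_k^Q$ with an additional factor $\sqrt{k+1}$.*

*Proof* Let $\rho$ denote either distance, and fix $j<k$. For a family of matrices $M_t$ with $M_0=M$, set

$$
\varphi_t(z)=\frac{\rho\|d\|}{4\|\mathcal A^{-1}\|^{1/2}}\cdot\frac{z\,\pi_j(z)}{\sqrt{h_j}},
$$

where $\pi_j$ and $h_j$ belong to $(M_t,x_0)$. In both cases below, $t$ ranges over a disc or polydisc on which there is no breakdown. The square root can therefore be chosen holomorphically. By Theorem 2.2, $|\varphi_t|\le1$ on the spectrum of $M_t\mathcal A$. We claim that

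$$
\|\mathcal A\varphi_0(T)\|\le\Gamma\|\mathcal A\|/\rho, \tag{3.4}
$$

with $\Gamma^2=51200k^3$ in the first case and $\Gamma^2=4N^3$ in the second.

*Case $\rho=\rho_k$.* For a real unit vector $y$, take $M_t=M+t\rho\|M\|yy^T$. Then $M_t\mathcal A=T+tuv^T$ with $u=\rho\|M\|y$ and $v=\mathcal Ay$.

The moment $\mu_i$ has degree at most $i$ in $t$, so $\det H_j$ has degree at most $j(j+1)$. The product $\pi_j(z)\det H_j$ is the determinant with rows $(\mu_{i+2},\dots,\mu_{i+j+2})$, $0\le i<j$, and last row $(1,z,\dots,z^j)$. It has degree at most $j(j+2)$ in $t$. Hence

$$
\frac{\pi_j(z)^2}{h_j}=\frac{(\pi_j(z)\det H_j)^2}{\det H_j\,\det H_{j+1}}
$$

is rational in $t$ of degree at most $2k^2$. Theorem 2.4, with $D=2k^2$ and $R=2\|M\|\|\mathcal A\|$, gives

$$
|y^T\mathcal A\varphi_0(T)y|\le160\sqrt2\,k^{3/2}\|\mathcal A\|/\rho .
$$

The matrix $\mathcal A\varphi_0(T)$ is a scalar multiple of a real symmetric matrix. Maximizing over $y$ therefore proves (3.4).

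*Case $\rho=\rho_k^{\rm diag}$.* Take $M_t=M+\rho\|M\|\,\mathrm{diag}(t)$. Then (3.4) follows from Theorem 2.5 with $\eta=\rho\|M\|$.

We now return to the unperturbed data. Since $s_j$ is a multiple of $T\pi_j(T)d$, inequality (3.4) yields

$$
\frac{\|\mathcal As_j\|^2}{|s_j^T\mathcal As_j|}
=\frac{16\|\mathcal A^{-1}\|}{\rho^2\|d\|^2}\,\|\mathcal A\varphi_0(T)d\|^2
\le\frac{16\,\Gamma^2\|\mathcal A\|^2\|\mathcal A^{-1}\|}{\rho^4}. \tag{3.5}
$$

The difference $r_k^G-r_k$ lies in the span of $\mathcal As_0,\dots,\mathcal As_{k-1}$. The orthogonality relations determine its coefficients:

$$
r_k=r_k^G-\sum_{j<k}\frac{s_j^Tr_k^G}{s_j^T\mathcal As_j}\,\mathcal As_j .
$$

Using $|s_j^Tr_k^G|\le\|\mathcal As_j\|\|\mathcal A^{-1}\|\|r_k^G\|$ and (3.5), we obtain

$$
\|r_k\|\le\bigl(1+16k\,\Gamma^2\kappa(\mathcal A)^2\rho^{-4}\bigr)\|r_k^G\| .
$$

The two values of $\Gamma$ give (3.2) and (3.3). □

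*Remark 3.2* Recurrence (2.1) is invariant under a simultaneous congruence of $\mathcal A$ and $\mathcal P$. For any symmetric positive definite $X$, the CG bound (3.2) therefore also holds with errors measured in the $X$-norm, residuals measured and minimized in the $X^{-1}$-norm, and matrices measured in the induced norms. For $X=(\mathcal A^2)^{1/2}$, the condition number in the bound equals one.

The same argument applies to the two-sided Lanczos process for a matrix $F$ with starting vectors $r_0$ and $c$. In the next theorem, $H_j=[c^TF^{i+l}r_0]_{i,l=0}^{j-1}$, and $\pi_j$, $h_j$ and $K_j$ are formed from these moments. The Lanczos vectors are $v_j=\pi_j(F)r_0$ and $w_j=\pi_j(F^T)c$, so that $w_j^Tv_j=h_j$.

**Theorem 3.3** *Assume A3. Let $F\in\mathbb C^{N\times N}$ be nonsingular, let $r_0,c\ne0$, and let $\rho>0$. Suppose that $H_1,\dots,H_{k+1}$ are nonsingular for all complex $(F',r_0',c')$ with*

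$$
\|F'-F\|<\rho\|F\|,\qquad\|r_0'-r_0\|<\rho\|r_0\|,\qquad\|c'-c\|<\rho\|c\|.
$$

*Then*

$$
\omega_j:=\frac{|w_j^Tv_j|}{\|w_j\|\|v_j\|}\ge\frac{\rho^4}{10^6(k+1)^3},\qquad 0\le j\le k. \tag{3.6}
$$

*The residuals of QMR, without look-ahead and with unit Lanczos vectors, and of GMRES satisfy*

$$
\|r_k^{\rm QMR}\|\le10^6\Bigl(\frac{k+1}{\rho}\Bigr)^4\|r_k^{\rm GMRES}\|.
$$

*Proof* The hypothesis forces $\rho\le1$. Let $\|F'-F\|<\rho\|F\|$, and let $F'\xi=\lambda\xi$ with $\|\xi\|=1$. For $1\le j\le k+1$ and $|w|<\rho\|c\|$, let $\psi(w)$ be the value of $K_j(\lambda)$ for the data $(F',r_0,c+w\bar\xi)$.

Replacing $r_0$ by $r_0+s\xi$ multiplies $\det H_j$ by $1+s(c^T\xi+w)\psi(w)$. This is nonzero for $|s|<\rho\|r_0\|$, so $|(c^T\xi+w)\psi(w)|\le1/(\rho\|r_0\|)$. By (2.3),

$$
|K_j(\lambda)|=|\psi(0)|\le\frac{2}{\rho^2\|r_0\|\|c\|}.
$$

For $j\le k$, the polynomial

$$
\varphi=\tfrac12\rho\sqrt{\|r_0\|\|c\|}\ \pi_j/\sqrt{h_j},
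$$

formed from $(F',r_0,c)$, thus has modulus at most one on the spectrum of $F'$.

Apply Theorem 2.4 to $F+tuv^T$, where $\|u\|\|v\|=\rho\|F\|$. We may take $R=2\|F\|$ and, counting degrees as before, $D=2(k+1)^2$. Maximizing over $u$ and $v$ gives $\|\varphi_0(F)\|^2\le51200(k+1)^3/\rho^2$. Hence

$$
\frac1{\omega_j}\le\frac{\|\pi_j(F)\|^2\|r_0\|\|c\|}{|h_j|}\le\frac{204800(k+1)^3}{\rho^4},
$$

which proves (3.6).

Let $V$ and $W$ have the normalized vectors $v_0,\dots,v_k$ and $w_0,\dots,w_k$ as columns. Both have norm at most $\sqrt{k+1}$, and $W^TV$ is diagonal with entries of modulus $\omega_j$. The condition number of $V$ is therefore at most $(k+1)/\min_j\omega_j$.

Every residual attainable at step $k$ has the form $Vy$. QMR minimizes $\|y\|$, whereas GMRES minimizes $\|Vy\|$. As in [18], the QMR residual exceeds the GMRES residual by at most the condition number of $V$. □

Read in reverse, (3.6) is a backward error result. If a Lanczos cosine $\omega_k$ is tiny, then an exact breakdown lies within relative distance $O\bigl(((k+1)^3\omega_k)^{1/4}\bigr)$ of the data. This holds even when the cosines have decayed gradually over many steps.

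### 3.1 Distance to breakdown after a small random perturbation

The data that break down form an algebraic set of modest degree, and random data are unlikely to lie near such a set [4]. We need a version of this principle for real random data and complex zeros. As in [15], we restrict the polynomial to a random one-dimensional set.

We use the Carbery–Wright inequality [5]: there is an absolute constant $c_0$ such that, for every nonzero real polynomial $f$ of degree $j\ge1$ and a standard Gaussian vector $y$,

$$
\Pr\bigl(|f(y)|\le\varepsilon\|f\|_{L^2}\bigr)\le c_0\,j\,\varepsilon^{1/j},\qquad\text{where } \|f\|_{L^2}^2=\mathbb E f(y)^2. \tag{3.7}
$$

**Lemma 3.4** *Let $f$ be a nonzero real polynomial of degree at most $D$ in $\nu$ variables, and let $g\in\mathbb R^\nu$ be standard Gaussian. The probability that $f$ has a complex zero within distance $t$ of $g$ is at most $12ec_0D^2\sqrt\nu\,t$.*

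*Proof* Let $y$ be an independent copy of $g$. Let $Z$ be the event that $s\mapsto f(g+sy)$ has a complex zero with $|s|\le r$.

Condition on $y$ and on the component of $g$ orthogonal to $y$. Almost surely, $f$ has at most $D$ zeros on the resulting complex line. The remaining coordinate of $g$ lies within $r\|y\|$ of any one of them with probability at most $r\|y\|$. Thus $\Pr(Z)\le Dr\sqrt\nu$. By Markov's inequality, $\Pr(Z\mid g)\le\frac12$ outside a set of $g$ of probability at most $2Dr\sqrt\nu$.

Fix $g$ outside this set, and write $f(g+w)/f(g)=1+\sum_{j=1}^Df_j(w)$, with $f_j$ homogeneous of degree $j$. When $Z$ fails, factorizing in $s$ gives

$$
|f_j(y)|\le\binom Dj r^{-j}\le\Bigl(\frac{eD}{jr}\Bigr)^j.
$$

This has probability at least $\frac12$, so (3.7) implies $\|f_j\|_{L^2}\le(2ec_0D/r)^j$.

Write $f_j(w)=\sum_\alpha c_\alpha w^\alpha$. The terms of top degree in its Hermite expansion show that $\|f_j\|_{L^2}^2\ge\sum_\alpha\alpha!\,c_\alpha^2$. By the Cauchy–Schwarz inequality, $|f_j(w)|\le\|f_j\|_{L^2}\|w\|^j$ for all complex $w$. Now take $r=6ec_0Dt$. For $\|w\|\le t$ we obtain $\sum_j|f_j(w)|\le\sum_j3^{-j}<1$, and so $f(g+w)\ne0$. □

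Let $\mathcal E$ be either the space of real symmetric matrices or the space of real diagonal matrices, with the Frobenius inner product. Let $E\in\mathcal E$ and $g\in\mathbb R^N$ be independent and standard Gaussian. For $\sigma_1,\sigma_2>0$, put

$$
\widetilde M=M+\sigma_1E,\qquad\widetilde x_0=x_0+\sigma_2g,\qquad
\gamma=\min\Bigl\{1,\frac{\sigma_1}{\|M\|},\frac{\sigma_2}{\|d\|}\Bigr\}. \tag{3.8}
$$

The perturbed data satisfy A1 and A2 almost surely.

**Theorem 3.5** *Assume A1–A3. Let $1\le k\le N$, $0<\delta<1$ and $\nu=N+\dim\mathcal E$. With probability at least $1-\delta$, the distance to breakdown of $(\widetilde M,\widetilde x_0)$ is at least*

$$
c_1\,\gamma\,\delta^{3/2}k^{-5}\nu^{-3/2},
$$

*where $c_1>0$ is an absolute constant. The distance is $\rho_k$ in the symmetric case and $\rho_k^{\rm diag}$ in the diagonal case.*

*Proof* For $j\le k$, the determinants of $H_j$ and $\widehat H_j$ are real polynomials in $(E,g)$ of degree at most $j(j+1)+2j\le4k^2$.

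None of them vanishes identically. To see this, use Theorem 2.5 to choose a diagonal $E$ that gives distinct nonzero eigenvalues $\lambda_l$, with eigenvectors $\xi_l$. Choose a complex $g$ for which the initial error is $\xi_1+\dots+\xi_j$. Then $\mu_i=\sum_{l\le j}(\xi_l^T\mathcal A\xi_l)\lambda_l^i$. Each determinant of order $j$ is then a nonzero multiple of a squared Vandermonde determinant.

Apply Lemma 3.4 to these $2k$ polynomials. With probability at least $1-\delta/2$, none has a complex zero within distance $t=c_2\delta k^{-5}\nu^{-1/2}$ of $(E,g)$, where $c_2>0$ is absolute.

By Markov's inequality, $\|E\|_F^2+\|g\|^2\le2\nu/\delta$ with probability at least $1-\delta/2$. In that event, with $\Theta=3\gamma^{-1}\sqrt{\nu/\delta}$,

$$
\|\widetilde M\|\le\sigma_1\Theta,\qquad\|\mathcal A^{-1}b-\widetilde x_0\|\le\sigma_2\Theta .
$$

An admissible $\rho$-perturbation of $(\widetilde M,\widetilde x_0)$ then moves $(E,g)$ by at most $\sqrt{N+1}\,\rho\Theta\le\sqrt\nu\,\rho\Theta$. The distance to breakdown is therefore at least $t/(\sqrt\nu\,\Theta)$. □

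Combining the diagonal case with (3.3) gives a bound in which the distance no longer appears.

**Corollary 3.6** *Assume A1–A3, and let $1\le k\le N$ and $0<\delta<1$. Run CG, SQMR and GMRES with the same data (3.8), where $E$ is diagonal. With probability at least $1-\delta$, there is no breakdown within $k$ steps and*

$$
\|r_j\|\le c_3\,\kappa(\mathcal A)^2\,\frac{k^{21}N^9}{\gamma^4\delta^6}\,\|r_j^G\|,\qquad
\|r_j^Q\|\le\sqrt{j+1}\,\|r_j\|,\qquad 1\le j\le k,
$$

*where $c_3$ is an absolute constant.*

*Remark 3.7* Applying $\widetilde M$ costs one solve with $\mathcal P$ and $O(N)$ further operations. No new factorization is needed and the solution of the system is unchanged, although $\widetilde M^{-1}$ need not reproduce $B$ exactly. The exponents in Corollary 3.6 are crude. However, if GMRES on these data obeys a geometric bound, the factor enters the resulting iteration bound for CG and SQMR only through its logarithm.

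### 3.2 Examples

Both examples have the form (1.1). The first shows that the power of $1/\rho_k$ in (3.2) cannot be smaller than one.

*Example 3.8 (A single near-breakdown)* Let

$$
\mathcal A=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}2&1\\1&0\end{bmatrix},\qquad
s_0=\begin{bmatrix}1\\1+\sqrt2-\varepsilon\end{bmatrix},
$$

with $\varepsilon>0$ small. Then $s_0^T\mathcal As_0=2\sqrt2\,\varepsilon-\varepsilon^2$, while $r_0^TMr_0=s_0^T\mathcal Ps_0$ stays away from zero. Both scalars are polynomials in the data, so $\rho_1$ is at least a constant multiple of $\varepsilon$. The first step length is of order $1/\varepsilon$, and $\|r_1^G\|\le\|r_0\|$. Hence $\|r_1\|/\|r_1^G\|$ is at least a constant multiple of $1/\rho_1$.

The second example shows that a real, positive and well-conditioned spectrum cannot replace the distance to breakdown.

*Example 3.9 (Stagnation with spectrum in $[2,5]$)* Let $n=m$ and $B=C=I$. Choose distinct $\lambda_1,\dots,\lambda_m\in[3,4]$, and define real weights $\theta_l$ by requiring that

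$$
\sum_l\theta_lf(\lambda_l)=\int_{-2}^{-1}f(z)\,dz
$$

for all polynomials $f$ of degree less than $m$. Put $\lambda_l'=5$ if $\theta_l\ge0$, and $\lambda_l'=2$ otherwise. Take the positive definite matrices

$$
A=\mathrm{diag}(\lambda_l\lambda_l'-1),\qquad G=\mathrm{diag}(\lambda_l+\lambda_l'-2).
$$

The pair (1.1) splits into $m$ blocks of order two, and the $l$th block of $T$ has eigenvalues $\lambda_l$ and $\lambda_l'$. Its eigenvector $\xi_l=(1,1-\lambda_l)^T$ satisfies $\xi_l^T\mathcal P\xi_l=\lambda_l'-\lambda_l$. Choose $x_0=0$ and $b=\mathcal Ps_0$, where

$$
s_0=\sum_l\sqrt{\theta_l/(\lambda_l'-\lambda_l)}\ \xi_l .
$$

Then $\mu_{i+1}=s_0^T\mathcal PT^is_0=\int_{-2}^{-1}z^i\,dz$ for $i<m$.

Let $2k\le m$. The matrices $\widehat H_k$ and $-H_k$ are positive definite, so there is no breakdown within $k$ steps. For $j\le k$ the zeros of $p_j$ lie in $(-2,-1)$, and hence $p_j(\lambda_l)\ge(5/2)^j$. The vectors $\mathcal P\xi_l$ have disjoint supports. Using (3.1) for SQMR and the polynomial $(1-2z/7)^k$ for GMRES, we find

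$$
\|r_k\|\ge(5/2)^k\|r_0\|,\qquad\|r_k^Q\|\ge\|r_0\|,\qquad\|r_k^G\|\le7^{-k}\|r_0\|.
$$

Since $\kappa(\mathcal A)$ is bounded independently of $m$, Theorem 3.1 shows that $\rho_k$ is exponentially small in $k$.

## 4 Conclusion and further research

We have shown that, in exact arithmetic, CG and SQMR with a symmetric indefinite preconditioner fall behind GMRES by at most a polynomial in the step number, the condition number of the system and the reciprocal of the distance to breakdown. The factor does not involve the dimension or any spectral information. For QMR on a nonsymmetric system, the condition number is absent as well. A random perturbation that costs $O(N)$ operations per step gives a polynomial factor with high probability, relative to GMRES on the same perturbed data.

Several questions remain. The best power of $1/\rho_k$ in (3.2) lies between one and four. The bound is also one-sided, since $\rho_k$ can be small for a harmless reason, such as a nearby early termination. A bound in terms of the distance to a *real* breakdown would be stronger, but our use of the maximum principle does not provide one. Finally, we have not treated rounding errors, so our results do not determine how much of the gap observed in [8] is due to them.
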